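# Maximum Likelihood in Compressed Sensing: Exact High-SNR Error Rate and Phase Transition

Claude

*Autonomous unpublished manuscript*

***Abstract*—The replica predictions for Bayes-optimal compressed sensing with Gaussian matrices have been proved, but the proofs do not cover the maximum likelihood (ML) estimate of the sparsity pattern. For this estimate, the bound of Reeves and Gastpar is 15 dB away from the predicted error rate. This paper closes the gap for every signal distribution with a finite second moment, at every sampling rate above the sparsity rate. It also determines the second term of the high-SNR expansion. That term agrees with the replica-symmetric prediction, although replica symmetry is expected to fail for ML. For Bernoulli-Gaussian signals, ML is optimal to first order, while its second-order term is at least four times that of approximate message passing wherever the latter is stable. Finally, the high-SNR phase transition of ML is located exactly. Below it, ML does no better than a random guess.**

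## I. Introduction

A vector $\mathbf x\in\mathbb R^n$ with $k$ nonzero entries is observed through $m$ noisy linear measurements

$$\mathbf y=A\mathbf x+\mathsf{snr}^{-1/2}\,\mathbf w,\qquad \mathbf w\sim\mathcal N(0,I_m),\tag{1}$$

and the task is to locate the nonzero entries. The most direct method is maximum likelihood, also called best subset selection. It returns the $k$ columns of $A$ whose span is closest to $\mathbf y$, and it needs no knowledge of how the nonzero values are distributed.

Reeves and Gastpar [1], [2] studied this problem with $k/n\to\kappa$ and $m/n\to\rho$. They expressed the fraction of detection errors through an effective signal-to-interference-plus-noise ratio (SINR). For Bernoulli-Gaussian signals at high SNR, their main theorem [1, Theorem 1] compares the replica prediction $(\rho-\kappa)\,\mathsf{snr}$ with three rigorous results. Approximate message passing (AMP) attains the prediction when $\rho$ exceeds a stability coefficient. ML attains at least $0.028(\rho-\kappa)\,\mathsf{snr}$ for every $\rho>\kappa$. No algorithm exceeds $2.25\rho\,\mathsf{snr}$.

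One line of later work proved the replica formulas for the mutual information and the minimum mean-squared error (MMSE) [3]–[5]. These proofs concern the true posterior distribution. A second line gives exact asymptotics for convex estimators [6], [7].

Neither applies to ML. A replica-symmetric prediction for $\ell_0$ estimators was derived by Rangan, Fletcher and Goyal [8], but replica symmetry is expected to be broken for them [9], [10]. The rigorous bounds for ML in [2], [11], [12] rest on union bounds. Sharp all-or-nothing transitions are known for binary signals with sublinear sparsity [13], [14]. To our knowledge, the error rate of ML at linear sparsity has not been determined, even to first order at high SNR.

This paper determines it to second order, and finds how close $\rho$ can come to $\kappa$ before ML fails.

### A. Problem Formulation

We use the model of [1]. The entries of $\mathbf x$ are i.i.d. copies of $X\sim p_X$, with $\mathbb E X^2=1$ and $\Pr[X\ne0]=\kappa\in(0,1)$. The matrix $A$ has i.i.d. $\mathcal N(0,1/n)$ entries and columns $\mathbf a_i$, and $m/n\to\rho$. The distribution is *Bernoulli-Gaussian* if its nonzero part is $\mathcal N(0,1/\kappa)$. It has *polynomial decay* if $x^{-L}\Pr[0<|X|\le x]$ has a finite positive limit as $x\to0$, for some $L>0$.

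Let $S=\{i:x_i\neq0\}$. For $U\subset[n]$, let $\Pi_U$ be the projection onto the orthogonal complement of the columns indexed by $U$, and let $\mathbf r_U=\Pi_U\mathbf y$. The ML estimate is

$$\hat S=\arg\min_{|U|=|S|}\|\mathbf r_U\|.$$

The *detection error rate* of an estimate $U$ is $\max(|S\setminus U|/|S|,\,|U\setminus S|/|U|)$. An algorithm achieves $D$ if this rate is at most $D$ with probability tending to one as $n\to\infty$. The infimum of such $D$ is written $D^{(\mathrm{ML})}$ for ML, $D^{(\mathrm{AMP})}$ for the AMP-MMSE algorithm of [1], and $D(\rho,\mathsf{snr})$ when all algorithms are allowed.

**Notation:** Logarithms are natural, $H$ is the binary entropy, and $\phi$ is the standard normal density. We always let $n\to\infty$ first, with $\mathsf{snr}$ fixed and large. The terms "w.h.p.", $o(n)$ and $o_n(1)$ refer to this limit, while $\sim$ and $o(1)$ refer to $\mathsf{snr}\to\infty$. Constants $C$ depend on neither $n$ nor $\mathsf{snr}$.

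### B. Overview of Main Results

The results are stated in terms of the scalar channel

$$Z=\Theta+W,\qquad \Theta=\sqrt s\,X,\qquad W\sim\mathcal N(0,1).$$

Thresholding $|Z|$ at $z$ gives the error probabilities

$$P_M(z,s)=\Pr[X\ne0,|Z|\le z],\qquad P_F(z)=\Pr[X=0,|Z|>z].$$

They are equal at a unique $z=T(s)$, which is also the solution of $\Pr[|Z|>z]=\kappa$. We set

$$D_{\rm scalar}(s)=P_M(T(s),s)/\kappa .$$

The definition in [1, Eq. (3)] divides the false alarm probability by $1-\kappa$. We divide by $\kappa$, to match the error rate of an estimate of size $\kappa n$. For Bernoulli-Gaussian signals both versions are asymptotic to $\sqrt{2\kappa\log s/(\pi s)}$.

Throughout, $\rho>\kappa$ and

$$\nu=\rho-\kappa,\qquad s_0=\nu\,\mathsf{snr},\qquad d=D_{\rm scalar}(s_0),\qquad T=T(s_0).$$

**Theorem 1.** *Let $p_X$ be Bernoulli-Gaussian and let $\mathsf{snr}\to\infty$.*

*(a)* **ML Error Rate:** *For every fixed $\rho>\kappa$,*

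$$D^{(\mathrm{ML})}=d+\Big(\frac{4\kappa}{3\nu}+o(1)\Big)\,d^2\log\frac1d .$$

*(b)* **ML Phase Transition:** *Let $\rho>\kappa$ be bounded and depend on $\mathsf{snr}$. Then*

$$\begin{aligned}\liminf\,(\rho-\kappa)\log\mathsf{snr}>2H(\kappa)&\quad\Longrightarrow\quad D^{(\mathrm{ML})}\sim d,\\ \limsup\,(\rho-\kappa)\log\mathsf{snr}<2H(\kappa)&\quad\Longrightarrow\quad D^{(\mathrm{ML})}\to1-\kappa .\end{aligned}$$

*(c)* **Lower Bound:** *$D(\rho,\mathsf{snr})\ge D_{\rm scalar}(s_0+\kappa^2/\nu)$. Hence $D(\rho,\mathsf{snr})\sim D^{(\mathrm{ML})}$ in (a) and in the first case of (b).*

*(d)* **Comparison with AMP:** *If $\rho$ is fixed and exceeds $\varrho^{(\mathrm{AMP})}=\sup_s s\,\mathsf{mmse}(s)$, where $\mathsf{mmse}(s)=\mathbb E\operatorname{Var}(X|Z)$, then*

$$D^{(\mathrm{AMP})}\le d+\Big(\frac{\kappa}{3\nu}+o(1)\Big)\,d^2\log\frac1d .$$

Parts (a) and (b) are the main contributions. Proposition 3 extends (a) to every $p_X$, with an error of order $d^{9/4}$ up to logarithms. Part (b) holds for every distribution with polynomial decay. In (b), a union bound as in [2] already gives a small fixed error rate above the threshold. The exact rate and the converse are new.

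Parts (c) and (d) are short and are included for comparison. The first-order value of $D(\rho,\mathsf{snr})$ is the one expected from [3]–[5].

TABLE I
HIGH-SNR RESULTS FOR MAXIMUM LIKELIHOOD

| | In [1] | Here |
|---|---|---|
| SINR divided by $(\rho-\kappa)\mathsf{snr}$ | at least $0.028$ | tends to $1$ |
| Second-order term | none | exact |
| Distributions, for fixed $\rho$ | polynomial decay | all |
| Sampling rate | fixed $\rho>\kappa$ | threshold $\rho-\kappa\sim2H(\kappa)/\log\mathsf{snr}$ |

## II. The Scalar Setting

Up to the end of Section IV-C we work in one of two settings:

- **(F)** $\rho>\kappa$ is fixed and $p_X$ is arbitrary.
- **(V)** $p_X$ has polynomial decay, $\rho$ is bounded, and $\liminf\nu\log\mathsf{snr}>2H(\kappa)$.

By monotonicity in $z$,

$$\kappa D_{\rm scalar}(s)\ \text{ lies between }P_M(z,s)\text{ and }P_F(z)\text{ for every }z.\tag{2}$$

Taking $z=s_0^{1/4}$ shows that $d\to0$, and that $d\le\mathsf{snr}^{-1/C}$ in (V). Since $P_F(T)=\kappa d$, the value $\phi(T)$ is of order $Td$, and

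$$T^2\sim2\log(1/d),\qquad 1/\nu=O(T^2).$$

We write $\tilde O(a)$ for a quantity of absolute value at most $CT^Ca$.

**Proposition 1.** *If $|z-T|+|s/s_0-1|\le T^{-5}$, then the density of $|Z|$ at $z$ lies between $d/C$ and $\tilde O(d)$, and $s\,\partial_sP_M(z,s)=\tilde O(d)$. Consequently, for $s,s'=s_0(1+\tilde O(d))$,*

$$T(s)=T+\tilde O(d),\qquad D_{\rm scalar}(s)-D_{\rm scalar}(s')=\tilde O(d)\,|s/s'-1|.$$

*Proof.* The atom at zero contributes $2(1-\kappa)\phi(z)$ to the density, which is of order $Td$. A nonzero value of $X$, with $\theta=\sqrt{s_0}|X|$, contributes at most $C(1+\theta)\phi(z-\theta\sqrt{s/s_0})$ to the density and to $|s\,\partial_sP_M|$.

For $\theta>T^2$ this is at most $e^{-T^4/4}$. For $\theta\le T^2$ it is at most

$$CT^2\phi(T-\theta)\le CT^4\Pr[|\theta+W|\le T],$$

as one sees by integrating $\phi$ over $[T-\theta-T^{-2},T-\theta]$. Averaging over $X$ proves the first claims. The others follow by implicit differentiation of $P_M=P_F$. ∎

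**Proposition 2.** *Let $p_X$ be Bernoulli-Gaussian, write $D=D_{\rm scalar}(s)$, and let $z=aT(s)$ with $a\ge1$ fixed. As $s\to\infty$, we have $\partial\log D/\partial\log s\to-1/2$ and*

$$\mathbb E[\Theta^2;X\ne0,|Z|\le z]\sim\tfrac13a^3\kappa D\,T(s)^2,\qquad \mathbb E[W^2;X\ne0,|Z|\le z]=O(D).$$

*Moreover, $\mathbb E[W^2;X=0,|Z|>z]$ is asymptotic to $\kappa D\,T(s)^2$ if $a=1$, and is $o(D)$ if $a>1$.*

*Proof.* Given $X\neq0$, we have $Z\sim\mathcal N(0,1+s/\kappa)$. Hence $D\ge s^{-1/2}/C$ and $T(s)^2=O(\log s)$, so the density of $Z$ is asymptotically constant on $[-z,z]$. Given also $Z$, the variable $W$ has mean $Z/(1+s/\kappa)$ and variance below one. This gives the displayed estimates. The last claim is a normal tail estimate.

Finally, along $z=T(s)$,

$$\mathrm d\log P_M=(1+o(1))\frac{\mathrm dz}z-(1+o(1))\frac{\mathrm ds}{2s},\qquad \mathrm d\log P_F=-(1+o(1))\,z\,\mathrm dz.$$

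Equating the two gives the derivative. ∎

## III. Replica Predictions

### A. Maximum Likelihood

The normalized risk of hard thresholding is

$$\mathsf{risk}(s)=\mathbb E\big[(Z\,\mathbf 1(|Z|>T(s))-\Theta)^2\big].$$

The replica-symmetric analysis of [8], with the threshold tuned to keep a fraction $\kappa$ of the entries, predicts the error rate $D_{\rm scalar}(s)$ with $s=(\rho-\mathsf{risk}(s))\,\mathsf{snr}$. One iteration of this equation from $s_0$ gives

$$s_1=(\rho-\mathsf{risk}(s_0))\,\mathsf{snr}.$$

The next result is proved in Sections IV-A to IV-C without any replica assumption.

**Proposition 3.** *For every $p_X$, every fixed $\rho>\kappa$ and all large $\mathsf{snr}$, w.h.p. the detection error rate of ML equals*

$$D_{\rm scalar}(s_1)+\tilde O(d^{9/4}).$$

*In particular, $D^{(\mathrm{ML})}=d+\tilde O(d^2)$.*

The proof reaches $s_1$ through two other quantities. At $s=s_0$, put $J=\mathbf 1(X\ne0)-\mathbf 1(|Z|>T)$ and

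$$q=\nu+\mathbb E[Z^2J],\qquad c=\nu+\mathbb E[ZWJ].$$

These will approximate the normalized energy of the ML residual and its correlation with the noise. Since $\Pr[J\ne0]=2\kappa d$, both equal $\nu+O(dT^2)$. We also have $\mathsf{risk}(s_0)=\kappa+\mathbb E[(\Theta^2-W^2)J]$ and $2ZW-Z^2=W^2-\Theta^2$. Therefore, in (F),

$$c^2/q=\rho-\mathsf{risk}(s_0)+\tilde O(d^2).\tag{3}$$

*Proof of Theorem 1(a).* Proposition 2 gives $\mathsf{risk}(s_0)-\kappa\sim\frac43\kappa dT^2$, and then $D_{\rm scalar}(s_1)-d\sim\frac{2\kappa}{3\nu}d^2T^2$. Apply Proposition 3. ∎

### B. Comparison with Approximate Message Passing

*Proof of Theorem 1(d).* By the rigorous result [1, Proposition 6], $D^{(\mathrm{AMP})}=D_{\rm scalar}(s)$ for a solution $s$ of $s=(\rho-s\,\mathsf{mmse}(s))\,\mathsf{snr}$. Since $\rho>\varrho^{(\mathrm{AMP})}$, we have $s\to\infty$.

Bound the MMSE by the risk of hard thresholding at $aT(s)$, apply Proposition 2, and let $a\downarrow1$. This gives

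$$s\,\mathsf{mmse}(s)\le\kappa+\big(\tfrac13+o(1)\big)\kappa D_{\rm scalar}(s)T(s)^2 .$$

If $s\ge s_0$ there is nothing to prove. Otherwise $s\sim s_0$ and $1-s/s_0\le(\frac13+o(1))\kappa dT^2/\nu$. The derivative in Proposition 2 completes the proof. ∎

## IV. Rigorous Bounds

From now on we multiply (1) by $\sqrt{\mathsf{snr}}$. Thus $\mathbf y=A\mathbf x+\mathbf w$, and the $x_i$ are copies of $\sqrt{\mathsf{snr}}\,X$. We use the following standard facts [15], [16].

- The singular values of a $p\times l$ standard Gaussian matrix, $l\le p$, lie within $\sqrt l+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
- $\Pr[\chi^2_p\le tp]\le(et)^{p/2}$ and $\Pr[\chi_p^2\ge 2p+3t]\le e^{-t}$.
- A 1-Lipschitz function of a standard Gaussian vector $\mathbf g$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- (Sudakov) If $l$ vectors $\mathbf v_i$ have mutual distances at least one, then $\mathbb E\max_i\mathbf g\cdot\mathbf v_i\ge\sqrt{\log l}/C$.

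### A. Reduction to Thresholding

We first show that every set that fits the data about as well as ML is close to one explicit set. Let $\boldsymbol\beta$ be the least-squares estimate on the true support $S$, extended by zero. Define

$$Z_i=\begin{cases}\sqrt\nu\,\beta_i,&i\in S,\\ \mathbf a_i\cdot\mathbf r_S/\sqrt\nu,&i\notin S,\end{cases}\qquad W_i=Z_i-\sqrt\nu\,x_i,\qquad S^\circ=\{i:|Z_i|>T\}.$$

Put

$$\gamma=d^{5/4},\qquad\gamma_0=d^{3/2}T^5 .$$

A size is *admissible* if it is within $n^{3/4}$ of $\kappa n$. A *good fit* is a pair $(U,\mathbf x')$ such that $|U|$ is admissible, $\mathbf x'$ vanishes outside $U$, and $\|\mathbf y-A\mathbf x'\|^2\le(q+\gamma_0)n$. We then also call $U$ good.

**Proposition 4.** *In settings (F) and (V), w.h.p. every admissible size has a set $U$ with $\|\mathbf r_U\|^2\le(q+\gamma_0/2)n$, and all good fits satisfy:*

*(i) $|U\triangle S^\circ|=\tilde O(\gamma)n$ and $|S\setminus U|=(\kappa d+\tilde O(\gamma))n$;*

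*(ii) $\|\mathbf r_U\|^2=(q+\tilde O(\gamma))n$ and $\mathbf w\cdot\mathbf r_U=(c+\tilde O(\gamma))n$;*

*(iii) the residuals $\mathbf y-A\mathbf x'$ of any two good fits are at squared distance $\tilde O(\gamma)n$;*

*(iv) in (F), $\|\mathbf x-\mathbf x'\|^2\le Cn$.*

In particular, $\hat S$ is good and $D^{(\mathrm{ML})}=d+\tilde O(d^{5/4})$. This proves the first half of Theorem 1(b).

*Proof. Step 1: typical behavior.* Condition on $\mathbf x$. The vector $W_S$ is rotationally invariant, and its squared norm is distributed as $\nu n\chi^2_{|S|}/\chi^2_{m-|S|+1}$. Given $A_S$ and $\mathbf w$, the other $W_i$ are i.i.d. $\mathcal N(0,\|\mathbf r_S\|^2/(\nu n))$, and $\|\mathbf r_S\|^2=\nu n+o(n)$ w.h.p.

So on each of $S$ and $S^c$, the $W_i$ are i.i.d. standard normals times a common factor $1+o_n(1)$. The empirical averages used below therefore converge to their scalar values at $s_0$. A union bound also gives, w.h.p.,

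$$\|W_\Omega\|^2\le Cn\ell\log(1/\ell)\qquad\text{whenever }|\Omega|\le\ell n,\ d^2\le\ell\le\tfrac12.\tag{4}$$

Let $\epsilon=\epsilon_0\min(\nu,1)^2$, where $\epsilon_0$ is a small constant. For a fixed $\Omega$, the projection $\Pi_{S\setminus\Omega}$ is independent of $A_\Omega$ and has rank $\nu n+o(n)+O(|\Omega|)$. The singular value bound and a union bound show that, w.h.p.,

$$\big\|\nu^{-1}A_\Omega^{\mathsf T}\Pi_{S\setminus\Omega}A_\Omega-I\big\|\le\eta(\ell):=C\sqrt{\ell\log(1/\ell)/\nu}\tag{5}$$

for all $|\Omega|\le\ell n$ with $d\le\ell\le3\epsilon$. By the choice of $\epsilon_0$, the product $\eta(\ell)\log(1/\ell)$ can be made smaller than any given constant on this range.

*Step 2: distant sets.* Given $\mathbf x$, the quantity $\|\mathbf r_U\|^2$ is distributed as

$$\big(1+\|\mathbf x_{S\setminus U}\|^2/n\big)\,\chi^2_{m-|U|}.\tag{6}$$

Choose $b>0$ with $\Pr[0<|X|\le b]\le\epsilon/3$. W.h.p., $|S\setminus U|\ge\epsilon n$ implies that the first factor is at least $\mathsf{snr}\,\epsilon b^2/2$. A good set has $\|\mathbf r_U\|^2\le2(m-|U|)$, and there are $e^{nH(\kappa)+o(n)}$ sets of admissible size. Hence w.h.p. all good sets have $|S\setminus U|<\epsilon n$, provided that

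$$\nu\log\big(\mathsf{snr}\,\epsilon b^2/(4e)\big)>2H(\kappa).$$

This holds for large $\mathsf{snr}$, because $\epsilon b^2$ is constant in (F) and can be taken to be at least $(\log\mathsf{snr})^{-C}$ in (V).

*Step 3: a formula for nearby sets.* Put $M=S\setminus U$ and $F=U\setminus S$. Take $\Omega\supset M\cup F$ as in (5), let $Q=\Pi_{S\setminus\Omega}$, and write $\nu^{-1}A_\Omega^{\mathsf T}QA_\Omega=I+E$, so that $\|E\|\le\eta$. Set $\mathbf h=\sqrt\nu(\mathbf x'-\boldsymbol\beta)_\Omega$. After the coefficients in $S\setminus\Omega$ are optimized, the residual is

$$\mathbf r_S-QA_\Omega\mathbf h/\sqrt\nu.\tag{7}$$

The support constraint requires $h_i=-Z_i$ on $M$ and $h_i=0$ on $\Omega\setminus(S\cup U)$. The squared norm of (7) is then

$$\|\mathbf r_S\|^2-2\,\mathbf h_F\cdot Z_F+\mathbf h^{\mathsf T}(I+E)\mathbf h.$$

Let $h^\circ_i=Z_i(\mathbf 1_U-\mathbf 1_S)(i)$. The minimizer equals $\mathbf h^\circ$ on the constrained coordinates, and satisfies $\mathbf h+E\mathbf h=\mathbf h^\circ$ on the others. Thus $\|\mathbf h-\mathbf h^\circ\|\le2\eta\|\mathbf h^\circ\|$, and

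$$\|\mathbf r_U\|^2=\|\mathbf r_S\|^2+\|Z_M\|^2-\|Z_F\|^2+O(\eta\|\mathbf h^\circ\|^2).\tag{8}$$

For $\Omega=M\cup F$ we have $Q\mathbf w=\mathbf r_S+QA_MW_M/\sqrt\nu$. Taking the inner product with (7) gives

$$\mathbf w\cdot\mathbf r_U=\|\mathbf r_S\|^2+W_M\cdot Z_M-W_F\cdot Z_F+O\big(\eta(\|\mathbf h^\circ\|^2+\|W_M\|^2)\big).\tag{9}$$

*Step 4: comparison with $S^\circ$.* Define

$$\mathcal E(U)=\sum_{i\in U\triangle S^\circ}|Z_i^2-T^2|.$$

For admissible sizes $|U|-|S^\circ|=o(n)$, so (8) becomes

$$\|\mathbf r_U\|^2=qn+\mathcal E(U)+O(\eta\|\mathbf h^\circ\|^2)+o(n).\tag{10}$$

If $U$ consists of the indices with the largest $|Z_i|$, then $\mathcal E(U)=o(n)$, $|M\cup F|=O(d)n$, and $\eta\|\mathbf h^\circ\|^2=O(d^{3/2}T^4)n$. This proves the existence claim.

Now let $U$ be good and put $\ell=\max(|M\cup F|/n,d)$. Since $|F|=|M|+o(n)$, Step 2 gives $\ell\le3\epsilon$. By (4), $\|Z_F\|^2\le Cn\ell\log(1/\ell)$. By (8), the same bound holds for $\|Z_M\|^2$, and hence for $\|\mathbf h^\circ\|^2$.

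At most $Cdn$ indices outside $S$ have $Z_i^2\ge T^2-1$. Every other index in $F$ contributes at least one to $\mathcal E(U)$. Together with (10), this gives

$$\ell/2-Cd\le\mathcal E(U)/n\le2\gamma_0+C\eta(\ell)\,\ell\log(1/\ell).$$

The last term is at most $\ell/4$, so $\ell=O(d)$. Substituting this back gives $\mathcal E(U)=\tilde O(d^{3/2})n$. By Proposition 1,

$$|U\triangle S^\circ|\le\#\{i:|Z_i^2-T^2|\le d^{1/4}\}+d^{-1/4}\mathcal E(U)=\tilde O(\gamma)n,$$

which proves (i).

By the bound on $\mathcal E(U)$ and by (4), the sums of $Z_i^2$ and of $W_i^2$ over $U\triangle S^\circ$ are also $\tilde O(\gamma)n$. So (9) and (10) give (ii).

For (iii), note first that $\|\mathbf y-A\mathbf x'-\mathbf r_U\|^2=\|\mathbf y-A\mathbf x'\|^2-\|\mathbf r_U\|^2=\tilde O(\gamma)n$. For two good sets $U,U'$, apply (5) and (7) with a common $\Omega$ of size $O(d)n$. This gives

$$\|\mathbf r_U-\mathbf r_{U'}\|^2\le C\|Z_{U\triangle U'}\|^2+\tilde O(d^2)n=\tilde O(\gamma)n.$$

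For (iv), a union bound over sets $F$ of size $O(d)n$ shows that all the matrices $A_{S\cup F}$ have smallest singular value at least $1/C$. Since $\|A(\mathbf x-\mathbf x')\|\le\|\mathbf w\|+\|\mathbf y-A\mathbf x'\|\le C\sqrt n$, the claim follows. ∎

The same proof applies if the noise variance is $1+o_n(1)$. This proof and those of the next subsection also apply if a number of columns that is bounded in $n$ is removed, together with their contribution to $\mathbf y$.

### B. The Effect of One Column

Proposition 4 counts the errors to within $d^{5/4}$, whereas the second-order term has size about $d^2$. To gain accuracy we remove one column, as in the cavity method [17] and its use for convex estimators [18].

Restoring the column may move the minimizer to any of exponentially many good sets. We do not locate the new minimizer. Instead we compute the change in the optimal value in two ways. Comparing the two shows that the jumps add a known quadratic term and a small, almost centered fluctuation. The second computation is a variant of the Maurey–Pisier interpolation [19].

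We work in (F). An event is *negligible* if the upper limit of its probability as $n\to\infty$ is $O(d^p)$ for every $p$. In this subsection and the next, let $k=\lfloor\kappa n\rfloor$ and $R=e^{T^3}(1+\sqrt{\mathsf{snr}})$. For a parameter $|\mu|\le d^4$, give each set the cost

$$\tfrac12\|\mathbf r_U\|^2+\mu|S\setminus U|.\tag{11}$$

Minimizers of each admissible size are almost surely unique, and w.h.p. they are good. All estimates below are uniform in $\mu$.

The *reduced system* has columns $2,\dots,n$ and observation $\mathbf y^0=\mathbf y-x_1\mathbf a$, where $\mathbf a=\mathbf a_1$. For $j\in\{k-1,k\}$, let $V_j(t)$ be its least cost over sets of size $j$ when the observation is $\mathbf y^0+t\mathbf a$. Put

$$\psi_j(t)=V_j(t)-V_j(0),\qquad\lambda=V_{k-1}(0)-V_k(0).$$

Let $\mathbf r$ be the optimal residual for $j=k$ and $t=0$. Let $\mathbf a^\perp$ be the component of $\mathbf a$ orthogonal to $\mathbf r$, and let $N=\sqrt n\,\mathbf a\cdot\mathbf r/\|\mathbf r\|$. Write $\mathcal F$ for the $\sigma$-field generated by the reduced system and $\mathbf a^\perp$. Then $N$ is standard normal, and $N$, $x_1$ and $\mathcal F$ are independent.

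**Proposition 5.** *There are $\mathcal F$-measurable functions $\xi_j$ with $\xi_j(0)=0$, and an event $\mathcal G\in\mathcal F$ with negligible complement, such that:*

*(i) w.h.p., for all $|t|\le4R$,*

$$\psi_j(t)=\sqrt q\,Nt+\tfrac c2t^2+\xi_j(t)+\tilde O(\gamma)\,|t|\,(|t|+|N|);$$

*(ii) on $\mathcal G$, $\xi_j$ is Lipschitz and $|\xi_j'(t)|=\tilde O(\sqrt\gamma)(1+|t|)$ for almost all $|t|\le R$;*

*(iii) $\mathbb E[\xi_j(t)\,|\,\mathcal G']=\tilde O(\gamma)$ for $|t|\le T^3$ and every $\mathcal G'\subset\mathcal G$ with negligible complement.*

*Proof. First computation.* Let $\mathcal U_j$ be the family of good sets of size $j$ for the reduced system at $t=0$. Adding $t\mathbf a$ changes each $\|\mathbf r_U\|$ by at most $4R\|\mathbf a\|$, which is bounded in $n$. So w.h.p. the minimizers for all $|t|\le4R$ lie in $\mathcal U_j$. The cost of $U$ at $t$ is its cost at $0$ plus

$$t\,\mathbf a\cdot\mathbf r_U+\tfrac12t^2\|\Pi_U\mathbf a\|^2 .$$

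By Proposition 4(ii) and (iii), $\mathbf r\cdot\mathbf r_U=(q+\tilde O(\gamma))n$. Therefore

$$\mathbf a\cdot\mathbf r_U=\mathbf a^\perp\cdot\mathbf r_U+(\sqrt q+\tilde O(\gamma))N.$$

Given the reduced system, each of $\|\Pi_U\mathbf a\|^2$ and $\|\Pi_{S^\circ}\mathbf a\|^2$ differs from $\|\Pi_{U\cap S^\circ}\mathbf a\|^2$ by $n^{-1}$ times a $\chi^2$ variable with $\tilde O(\gamma)n$ degrees of freedom. By Proposition 4(i), there are at most $e^{\tilde O(\gamma)n}$ sets in $\mathcal U_j$. Hence w.h.p. $\|\Pi_U\mathbf a\|^2=\nu+\tilde O(\gamma)$ for all of them.

This proves (i) with $\xi_j(t)=g_j(t)+(\nu-c)t^2/2$, where

$$g_j(t)=\min_{U\in\mathcal U_j}\big\{\text{cost of }U\text{ at }0+t\,\mathbf a^\perp\cdot\mathbf r_U\big\}-V_j(0).$$

We set $g_j=0$ if the conclusions of Proposition 4 fail for the reduced system. In all cases $g_j$ is concave and $g_j(0)=0$.

*Second computation.* We have $\psi_j(t)=\int_0^t\mathbf a\cdot\mathbf r_j(u)\,du$, where $\mathbf r_j(u)$ is the optimal residual at $u$. This residual depends on $(\mathbf a,\mathbf w)$ only through $\mathbf w_u=\mathbf w+u\mathbf a$. Given $\mathbf w_u$, the vector $\mathbf a$ is Gaussian with mean $u\mathbf w_u/(n+u^2)$ and covariance $I/(n+u^2)$. Thus

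$$\mathbf a\cdot\mathbf r_j(u)=u\,\frac{\mathbf w_u\cdot\mathbf r_j(u)}{n+u^2}+N_u\,\frac{\|\mathbf r_j(u)\|}{\sqrt{n+u^2}},$$

where each $N_u$ is standard normal.

Apply Proposition 4(ii) with the noise $\mathbf w_u$, whose variance is $1+u^2/n$. For each $u$, w.h.p. the right side equals $cu+\sqrt qN_u+\tilde O(\gamma)(|u|+|N_u|)$. The right side is bounded in $L^2$ uniformly in $n$, because $\|\mathbf r_j(u)\|\le\|\mathbf y^0+u\mathbf a\|$. So the exceptional events contribute $o_n(1)$ to the integral.

*Comparison.* Let $\langle\cdot\rangle$ denote the average over $u$ between $0$ and $t$. The two computations show that there is a $\gamma_1=\tilde O(\gamma)$ such that, w.h.p., for all $0<|t|\le4R$,

$$\Big|\frac{\xi_j(t)}t+\sqrt q\,N-\sqrt q\,\langle N_u\rangle\Big|\le\gamma_1\big(|t|+|N|+\langle|N_u|\rangle\big)+\frac{o_n(1)}{|t|}.\tag{12}$$

By Jensen's inequality, the moment generating function of $\langle\sqrt qN_u+\gamma_1|N_u|\rangle$ at $\theta>0$ is at most $2e^{\theta^2(\sqrt q+\gamma_1)^2/2}$. Since $\xi_j$ and $N$ are independent, (12) and Chernoff's bound give, for $|t|\ge1$ and $h>0$,

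$$\Pr\Big[\frac{\xi_j(t)}t>2\gamma_1|t|+h\Big]\,\Pr\big[N>\gamma^{-1/2}\big]\le2\exp\Big(-\frac{\big(h+(\sqrt q-\gamma_1)\gamma^{-1/2}\big)^2}{2(\sqrt q+\gamma_1)^2}\Big)+o_n(1).$$

The second probability on the left is at least $\exp(-\frac1{2\gamma}-\tilde O(1))$. The exponential on the right is at most $\exp(-\frac1{2\gamma}+\tilde O(1)-\frac h{C\sqrt\gamma})$. Take $h=T^{C'}\sqrt\gamma\,|t|$ with $C'$ large. Then the first probability is at most $e^{-T^3|t|}+o_n(1)$. The lower tail is treated in the same way, using $N<-\gamma^{-1/2}$.

Let $\mathcal G$ be the event that the resulting bound $|\xi_j(t)|=\tilde O(\sqrt\gamma)t^2$ holds for both $j$ and for $t=\pm1,\pm2,\pm4,\dots$ in $[-4R,4R]$. Its complement is negligible. Since $\nu-c=\tilde O(d)$, the same bound holds for $g_j$. The slope of a concave function on an interval lies between its chord slopes on the two neighboring intervals, and this gives (ii).

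For (iii), multiply (12) by $t$ and take expectations on the part of $\mathcal G'$ where it holds. The variable $\langle N_u\rangle-N$ has mean zero. By Cauchy–Schwarz, removing a negligible event changes its expectation by $O(d^p)$. The rest of $\mathcal G'$ contributes $o_n(1)$, by (ii). ∎

We record a consequence. Put

$$s=c^2\mathsf{snr}/q,\qquad\Theta_1=c\,x_1/\sqrt q,\qquad\omega=q/(2c),\qquad u_N=-\sqrt q\,N/c .$$

Then $\Theta_1$ is distributed as $\sqrt sX$, and $s=s_1(1+\tilde O(d^2))$ by (3). Outside a negligible event we have $|N|\le T^2$ and $|x_1|\le R$, and (i) and (ii) hold. For $|u|\le R$ they imply

$$\psi_j(u)-\psi_j(u_N)\ge\tfrac c4(u-u_N)^2-\tilde O(\sqrt\gamma)|u-u_N|-\tilde O(\gamma)\ge-\tilde O(\gamma).$$

Completing the square now gives

$$\psi_j(x_1)-\min_{|u|\le R}\psi_{k-1}(u)=\omega(\Theta_1+N)^2+\xi_j(x_1)-\xi_{k-1}(u_N)+\tilde O(\gamma)(1+x_1^2).\tag{13}$$

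The quantity $\lambda$ is the price of one place in the selected set. It is a difference of two optimal values of order $n$, so it needs a separate estimate.

**Proposition 6.** *Outside a negligible event, $\lambda=\omega T^2+\tilde O(\sqrt\gamma)$.*

*Proof.* To simplify notation we prove this for the full system. Thus, in this proof, $\lambda$ is its least cost at size $k-1$ minus its least cost at size $k$. Let $B_i$ be the left side of (13) for $j=k-1$, with column $i$ in place of column $1$.

Suppose that $i$ belongs to the optimal set of size $k$ and that its fitted coefficient is within $R$ of $x_i$. Deleting $i$ and reoptimizing shows that $\lambda\le B_i+|\mu|$. By Proposition 4(iv), this applies to at least $k-Cn/R^2$ indices. If instead $i$ is outside the optimal set of size $k-1$, then adding $i$ and reoptimizing shows that $\lambda\ge B_i-|\mu|$.

Let $K=\lceil d^{-6}\rceil$. By exchangeability and Hoeffding's inequality for sampling without replacement, outside a negligible event,

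$$\frac{\#\{i\le K:B_i\ge\lambda-|\mu|\}}K\ge\kappa-d^2,\qquad\frac{\#\{i\le K:B_i>\lambda+|\mu|\}}K\le\kappa+d^2.\tag{14}$$

Let $\mathbf r^*$ be the optimal residual of size $k$ when columns $1,\dots,K$ and their contributions are all removed. For each $i\le K$, it is also the residual of a good fit in the system lacking only column $i$: give the other $K-1$ columns their true coefficients. By Proposition 4(iii), $\mathbf r^*$ is at squared distance $\tilde O(\gamma)n$ from the optimal residual of that system.

Both residuals are independent of $\mathbf a_i$. Hence, outside a negligible event, the variable $N$ for column $i$ is within $\tilde O(\sqrt\gamma)$ of $N_i^*=\sqrt n\,\mathbf a_i\cdot\mathbf r^*/\|\mathbf r^*\|$. Put $Z_i^*=cx_i/\sqrt q+N_i^*$. By (13) and a union bound, outside a negligible event,

$$B_i=\omega(Z_i^*)^2+\tilde O(\sqrt\gamma)\big(1+(Z_i^*)^2\big)\qquad\text{for all }i\le K.$$

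The $Z_i^*$ are i.i.d. outputs of the scalar channel at $s$. Since $d\sqrt\gamma=d^{13/8}\gg d^2$, Proposition 1 and Hoeffding's inequality give two further bounds outside a negligible event. The fraction of $i\le K$ with $|Z_i^*|>T+\sqrt\gamma$ is below $\kappa-d^2$. The fraction with $|Z_i^*|>T-\sqrt\gamma$ is above $\kappa+d^2$.

By (14), some $i$ therefore has $B_i\ge\lambda-|\mu|$ and $|Z_i^*|\le T+\sqrt\gamma$. Likewise, some $i$ has $B_i\le\lambda+|\mu|$ and $|Z_i^*|>T-\sqrt\gamma$. These give the upper and lower bounds on $\lambda$. ∎

### C. The Second-Order Term

*Proof of Proposition 3. Step 1: the expected number of errors.* Let $\hat S_\mu$ minimize (11) over sets of size $k$ in the full system. By Proposition 4(iv) and exchangeability, the fitted coefficient of column $1$ is within $R$ of $x_1$ outside a negligible event. Outside such an event, $1\in\hat S_\mu$ exactly when

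$$\psi_k(x_1)+\mu\mathbf 1(x_1\ne0)-\min_{|u|\le R}\psi_{k-1}(u)>\lambda .\tag{15}$$

Let $\mathcal G'\in\mathcal F$ be the intersection of $\mathcal G$ with the event in Proposition 6. Define the number $z>0$ by $\omega z^2=\mathbb E[\lambda|\mathcal G']$, so that $z=T+\tilde O(\sqrt\gamma)$. Put

$$\Xi(\theta,v)=\frac{\lambda-\omega z^2-\xi_k(\sqrt q\,\theta/c)+\xi_{k-1}(-\sqrt q\,v/c)}{2\omega z}.$$

On $\mathcal G'$, for $|\theta|,|v|\le3T^2$, both the size and the Lipschitz constant of $\Xi$ are $\tilde O(\sqrt\gamma)$. Its mean given $\mathcal G'$ is $\tilde O(\gamma)$, by Proposition 5(iii).

If $|\Theta_1|>2T^2$, then (13) shows that (15) holds, and also $|\Theta_1+N|>z$. If $\Theta_1=\theta$ with $|\theta|\le2T^2$, we insert (13) in (15) and take square roots. The condition becomes

$$|\theta+N|>z+\Xi(\theta,N)+\tilde O(\gamma).$$

The value of $\Xi$ matters only when $N$ is within $\tilde O(\sqrt\gamma)$ of $\pm z-\theta$. There we may replace it by $\Xi_\pm=\Xi(\theta,\pm z-\theta)$, with an error $\tilde O(\gamma)$. So column $1$ is rejected exactly when

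$$-z-\theta-\Xi_-\le N\le z-\theta+\Xi_+,$$

up to shifts of size $\tilde O(\gamma)$ in the endpoints.

The variables $\Xi_\pm$ are independent of $N$. Given $\mathcal G'$, both their means and their squares are $\tilde O(\gamma)$. A second-order Taylor expansion of the normal distribution function shows that this interval has probability

$$\Pr[|\theta+W|\le z]+\tilde O(\gamma)\big(\phi(z-\theta)+\phi(z+\theta)\big).$$

Average over $\theta$, and use exchangeability and the density bound in Proposition 1. For large $n$ we obtain

$$\tfrac1n\mathbb E|S\setminus\hat S_\mu|=P_M(z,s)+\tilde O(d\gamma),\qquad\tfrac1n\mathbb E|\hat S_\mu\setminus S|=P_F(z)+\tilde O(d\gamma).$$

The two left sides differ by $\kappa-k/n=o_n(1)$. By (2), both equal $\kappa D_{\rm scalar}(s)+\tilde O(d\gamma)$. Proposition 1 allows us to replace $s$ by $s_1$:

$$\tfrac1n\mathbb E|S\setminus\hat S_\mu|=\kappa D_{\rm scalar}(s_1)+\tilde O(d^{9/4}).\tag{16}$$

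*Step 2: concentration.* Let $\mathcal V_j(\mu)$ be the least cost (11) at size $j$ in the full system. W.h.p., $\mathcal V_j(\mu)=\mathcal V_k(\mu)+o(n)$ for all admissible $j$. Indeed, enlarging a set cannot increase the residual. Deleting the $o(n)$ smallest fitted coefficients changes the residual by $o(\sqrt n)$, by Proposition 4(iv) and $\|A\|\le C$.

Next we show that $\mathcal V_k(\mu)$ is within $o(n)$ of a deterministic number w.h.p. Its value is unchanged w.h.p. if we require $\|\mathbf x-\mathbf x'\|^2\le Cn$ and cap the squared residual at $Cn$. Given $\mathbf x$, the modified minimum is an $O(\sqrt n)$-Lipschitz function of $(\sqrt nA,\mathbf w)$. So $\mathcal V_k(\mu)$ is within $o(n)$ of its conditional median given $\mathbf x$.

That median is invariant under permutations of $\mathbf x$. Two independent signals $\mathbf x,\tilde{\mathbf x}$ can w.h.p. be permuted so that $\|\mathbf x-\tilde{\mathbf x}\|^2=o(n)$ and their supports differ in $o(n)$ places. With the same $(A,\mathbf w)$, their optimal values then differ by $o(n)$. Hence so do their conditional medians, which proves the claim.

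The difference $\mathcal V_k(\mu)-\mathcal V_k(0)=\int_0^\mu|S\setminus\hat S_{\mu'}|\,d\mu'$ is bounded by $|\mu|n$. It therefore concentrates around its mean, which is given by (16). For $\mu=\pm d^4$ we conclude that, w.h.p.,

$$\mu|S\setminus\hat S|\ \ge\ \mathcal V_{|S|}(\mu)-\mathcal V_{|S|}(0)=\mu n\big(\kappa D_{\rm scalar}(s_1)+\tilde O(d^{9/4})\big)+o(n).$$

The two signs of $\mu$ give matching bounds on $|S\setminus\hat S|$. The last assertion of Proposition 3 follows from Proposition 1. ∎

### D. Failure of Maximum Likelihood below the Threshold

The next result is the second half of Theorem 1(b).

**Proposition 7.** *Let $p_X$ be arbitrary, and let $\rho>\kappa$ satisfy $\limsup\nu\log\mathsf{snr}<2H(\kappa)$. Then w.h.p. the detection error rate of ML is $1-\kappa+o(1)$.*

We must produce a spurious set with a very small residual. A second moment calculation, of the kind used for symmetric perceptrons [20], gives many sparse vectors whose images have almost no component orthogonal to $\mathbf y$. Sudakov's inequality then selects one whose image has a substantial component along $\mathbf y$.

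*Proof.* Here $\nu\to0$, so we may assume $m<n$. Condition on a typical $\mathbf x$, and let $k=|S|$ and $\bar{\mathbf x}=\mathbf x/\|\mathbf x\|$. Fix a small $\epsilon>0$ and put $\tau=e^{-(H(\kappa)-\epsilon)/\nu}$.

*Step 1: removing the signal.* Let $\tilde A=A+(\mathbf a'-A\bar{\mathbf x})\bar{\mathbf x}^{\mathsf T}$, where $\mathbf a'$ is an independent copy of a column. Then $\tilde A$ has the law of $A$ and is independent of $\mathbf y$. Rotate $\mathbb R^m$ so that $\mathbf y$ points along the first axis. Write $\mathbf g/\sqrt n$ for the first row of $\tilde A$, and $B$ for its other $p=m-1$ rows.

Let $\mathcal K$ be the set of $k$-sparse unit vectors $\mathbf v$ with $|\bar{\mathbf x}\cdot\mathbf v|\le n^{-1/4}$. W.h.p., $\|A\mathbf v-\tilde A\mathbf v\|=o_n(1)$ uniformly on $\mathcal K$.

*Step 2: moments.* Let $\pi$ be the law of a uniformly random unit vector on a uniformly random support of size $k$. Define the random measure

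$$\Lambda(d\mathbf v)=(1+\tau^{-2})^{p/2}\,e^{-n\|B\mathbf v\|^2/(2\tau^2)}\,\mathbf 1(\mathbf v\in\mathcal K,\ \|B\mathbf v\|\le2\tau)\,\pi(d\mathbf v).$$

The factor before the indicator has mean one, and under the law tilted by it, $\mathbb E\|B\mathbf v\|^2\le\tau^2$. Also $\pi(\mathcal K)\ge1-n^{-1/2}$, by Chebyshev's inequality. Hence $\mathbb E\Lambda(\mathcal K)\ge1/2$.

A Gaussian integral shows that the density of $\mathbb E[\Lambda\otimes\Lambda]$ with respect to $\pi\otimes\pi$ is at most

$$\big(1-\alpha(\mathbf v\cdot\mathbf v')^2\big)^{-p/2},\qquad\alpha=(1+\tau^2)^{-2}.$$

Under $\pi\otimes\pi$ we have $(\mathbf v\cdot\mathbf v')^2=bt$. Here $b$ is the squared norm of $\mathbf v$ on the common support, and $t$ is independent of $b$, with density at most $\sqrt k\,t^{-1/2}(1-t)^{(k-3)/2}$. It therefore suffices to bound

$$f(b,t)=(1-\alpha bt)^{-p/2}(1-t)^{(k-3)/2}.$$

If $b\le1-2\nu/\kappa$, then $k-3-bp\ge\nu n$ for large $n$. Since $1-bt\ge(1-t)^b$, we get $f\le(1-t)^{\nu n/2}$.

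If $b>1-2\nu/\kappa$, we use instead

$$f\le(1-\alpha b)^{-(p-k+3)/2}\le\max(1-b,\tau^2)^{-\nu n/2+o(n)}.$$

Let the two supports share $k-l$ indices. Choose $\delta>0$, depending only on $\epsilon$ and $\kappa$, so that $\Pr[l\le\delta n]\le e^{-(H(\kappa)-\epsilon/2)n}$. By the choice of $\tau$, the pairs with $l\le\delta n$ contribute at most $e^{-\epsilon n/2+o(n)}$.

For $l>\delta n$, the variable $1-b$ has the $\mathrm{Beta}(l/2,(k-l)/2)$ law, so $\mathbb E(1-b)^{-l/4}\le(Ck/l)^{l/4}$. For small $\nu$, these pairs contribute at most $(2\nu/\kappa)^{l/8}(C/\delta)^{l/4}\le e^{-n}$.

Altogether, for small $\nu$ and large $n$,

$$\mathbb E\Lambda(\mathcal K)^2\le C\sqrt n,\qquad\mathbb E\,(\Lambda\otimes\Lambda)\{|\mathbf v\cdot\mathbf v'|\ge\tfrac12\}\le e^{-\nu n/9}.$$

*Step 3: a spurious fit.* Apply the Paley–Zygmund and Markov inequalities. With probability at least $1/(C\sqrt n)$, we have $\Lambda(\mathcal K)\ge1/4$, and two independent draws from $\Lambda/\Lambda(\mathcal K)$ satisfy $|\mathbf v\cdot\mathbf v'|\ge1/2$ with probability at most $e^{-\nu n/10}$. In that case the support of $\Lambda$ contains $\lfloor e^{\nu n/20}\rfloor$ points at mutual distances at least one.

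Since $\mathbf g$ is independent of $B$, Sudakov's inequality and Gaussian concentration show that

$$\Psi=\min_{\mathbf v\in\mathcal K}\max\Big(\|B\mathbf v\|-2\tau,\ \frac{\sqrt\nu}C-\frac{\mathbf g\cdot\mathbf v}{\sqrt n}\Big)$$

is nonpositive with probability at least $1/(C\sqrt n)$. But $\Psi$ is an $n^{-1/2}$-Lipschitz function of $(\mathbf g,\sqrt nB)$, so $\Psi\le o_n(1)$ w.h.p.

Thus some $k$-sparse $\mathbf v$ has an image $A\mathbf v$ at angle at most $C\tau/\sqrt\nu$ from $\mathbf y$. Since $\|\mathbf y\|^2\le Cn\,\mathsf{snr}$ and $\nu\log\nu\to0$, w.h.p.

$$\nu\log(\|\mathbf r_{\hat S}\|^2/n)\le\nu\log\mathsf{snr}-2H(\kappa)+2\epsilon+o(1).\tag{17}$$

*Step 4: the overlap of such a fit.* There are $e^{nH_\zeta+o(n)}$ sets of size $k$ with error rate $\zeta$, where

$$H_\zeta=\kappa H(\zeta)+(1-\kappa)H\big(\kappa\zeta/(1-\kappa)\big).$$

This function vanishes at $\zeta=0$ and has its unique maximum $H(\kappa)$ at $\zeta=1-\kappa$. Apply (6), the $\chi^2$ lower tail bound with $t=e^{-2-2H_\zeta/\nu}$, and a union bound. W.h.p., every set $U$ of size $k$ and error rate $\zeta$ satisfies

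$$\nu\log(\|\mathbf r_U\|^2/n)\ge\nu\log\big(1+\|\mathbf x_{S\setminus U}\|^2/n\big)-2H_\zeta-o(1).$$

For small $\epsilon$, the right side of (17) is below a negative constant. So the error rate $\zeta$ of $\hat S$ is bounded away from zero. It follows that $\|\mathbf x_{S\setminus\hat S}\|^2/n\ge\mathsf{snr}/C$, and comparing with (17) again gives $H_\zeta\ge H(\kappa)-\epsilon-o(1)$. Let $\epsilon\to0$. ∎

### E. Information-Theoretic Lower Bound

The last part uses a standard oracle argument. See [21] for the related analysis of the squared error.

*Proof of Theorem 1(c).* When deciding whether $i\in S$, suppose that $S'=S\setminus\{i\}$ is revealed. The other entries then act as Gaussian noise. A sufficient statistic is the output of the scalar channel with parameter

$$\mathsf{snr}\;\mathbf a_i^{\mathsf T}\Big(I+\frac{\mathsf{snr}}\kappa A_{S'}A_{S'}^{\mathsf T}\Big)^{-1}\mathbf a_i .$$

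W.h.p. this is at most

$$\mathsf{snr}\,\frac{m-|S'|}n+\frac\kappa n\operatorname{tr}(A_{S'}^{\mathsf T}A_{S'})^{-1}+o_n(1)=s_0+\frac{\kappa^2}\nu+o_n(1).$$

So, up to $o_n(1)$, the decision can be simulated from the scalar channel at any $s>s_0+\kappa^2/\nu$.

Suppose that $D<1$ is achievable. Along a subsequence, the expected numbers of true and false detections, divided by $n$, have limits $t\ge(1-D)\kappa$ and $f\le Dt/(1-D)$. By discarding selected indices at random, we can arrange that $t=(1-D)\kappa$ and $f\le D\kappa$.

The scalar likelihood ratio is increasing in $|Z|$. The Neyman–Pearson lemma therefore gives a threshold $z$ with $P_M(z,s)\le\kappa D$ and $P_F(z)\le\kappa D$. By (2), $D\ge D_{\rm scalar}(s)$, and the bound follows by continuity in $s$. The final assertion follows from Proposition 2, since $\kappa^2/\nu=o(s_0)$ in both cases. ∎

## V. Discussion and Future Work

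At high SNR, the ML estimate behaves like hard thresholding in a scalar channel with SINR $(\rho-\kappa)\,\mathsf{snr}$. The 15 dB gap in [1, Theorem 1(c)] therefore comes entirely from the analysis. For Bernoulli-Gaussian signals, knowing the distribution brings no first-order gain.

The second-order term shows what ML does lose. A missed entry adds about $T^2/3$ to the interference, and the MMSE estimate pays at most this price. ML also fits a coefficient to each false alarm, which adds a further $T^2$. The ratio of $T^2/3+T^2$ to $T^2/3$ is the factor four between parts (a) and (d) of Theorem 1.

Our results are high-SNR expansions and do not give the exact ML error rate at a fixed SNR. One open question is the order at which the replica-symmetric prediction first fails. Proposition 3 shows that any discrepancy from $D_{\rm scalar}(s_1)$ is $\tilde O(d^{9/4})$, and we do not expect this exponent to be optimal. Another question is whether the threshold $2H(\kappa)$ and the second-order term persist for non-Gaussian measurement matrices.

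## References

[1] G. Reeves and M. Gastpar, "Compressed sensing phase transitions: Rigorous bounds versus replica predictions," in *Proc. Conf. on Information Sciences and Systems*, 2012.

[2] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012, arXiv:1006.3128.

[3] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," 2016, arXiv:1607.02524.

[4] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," *IEEE Trans. Inf. Theory*, vol. 66, 2020, arXiv:1701.05823.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Nat. Acad. Sci.*, vol. 116, 2019.

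[6] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] C. Thrampoulidis, E. Abbasi, and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] S. Rangan, A. K. Fletcher, and V. K. Goyal, "Asymptotic analysis of MAP estimation via the replica method and applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[9] Y. Kabashima, T. Wadayama, and T. Tanaka, "A typical reconstruction limit for compressed sensing based on $L_p$-norm minimization," *J. Stat. Mech.*, 2009.

[10] A. Bereyhi, R. R. Müller, and H. Schulz-Baldes, "Statistical mechanics of MAP estimation: General replica ansatz," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[11] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

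[12] M. Akçakaya and V. Tarokh, "Shannon-theoretic limits on noisy compressive sampling," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] D. Gamarnik and I. Zadik, "High dimensional regression with binary coefficients. Estimating squared error and a phase transition," in *Proc. Conf. on Learning Theory*, 2017.

[14] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. Conf. on Learning Theory*, 2019.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[16] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[17] M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*. World Scientific, 1987.

[18] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Nat. Acad. Sci.*, vol. 110, 2013.

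[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206, 1986.

[20] B. Aubin, W. Perkins, and L. Zdeborová, "Storage capacity in symmetric binary perceptrons," *J. Phys. A*, vol. 52, 2019.

[21] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012, arXiv:1111.6822.
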